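# Deciding the Existence of Well-founded Models of Ground Hybrid MKNF Knowledge Bases with Two Oracle Calls

Claude

*Autonomous unpublished manuscript*

**Abstract.** A hybrid MKNF knowledge base with classical negation in its rules may be inconsistent, may have a well-founded model, or may be consistent without having one. The procedure of Sheela, Rey and De Grancey separates these cases by enumerating exponentially many partitions in the worst case. We show that the third case always has a certificate consisting of two stable partitions. For ground knowledge bases with polynomial-time ontology reasoning, two parallel NP queries therefore determine the case, and existence of a well-founded model is in $\mathrm D^p$. In the same setting, the model can be computed with $\log_2 k+O(1)$ calls to a SAT solver, or by examining $2^k$ candidates, where $k$ counts the default-negated atoms. Unless the polynomial hierarchy collapses, neither the two queries nor the leading term $\log_2 k$ can be reduced. Under the Strong Exponential Time Hypothesis, the base 2 is optimal.

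## 1 Introduction

Hybrid MKNF joins a Description Logic (DL) ontology and nonmonotonic rules in one modal logic [16]. Knorr, Alferes and Hitzler [11] gave it a three-valued semantics, whose least informative model is called well-founded. Liu and You [13] showed that a consistent knowledge base need not have such a model, and that deciding whether it has one is intractable. Sheela, Rey and De Grancey [18] extended the rules with classical negation, obtaining the language hMKNF¬.

As an example, suppose that an airport operates northbound or southbound, accepts arrivals, and must refuse them unless it is known to be open:

$$
\begin{array}{ll}
\mathbf K\,\mathit{north}\leftarrow\mathbf{not}\,\mathit{south}. & \mathbf K\,\mathit{south}\leftarrow\mathbf{not}\,\mathit{north}.\\
\mathbf K\,\mathit{open}\leftarrow\mathbf K\,\mathit{north}. & \mathbf K\,\mathit{open}\leftarrow\mathbf K\,\mathit{south}.\\
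\mathbf K\,\mathit{arr}\leftarrow. & \mathbf K\neg\mathit{arr}\leftarrow\mathbf{not}\,\mathit{open}.
\end{array}\tag{1}
$$

Each direction gives a model. Leaving the direction undefined violates the last rule, so there is no well-founded model.

The main theorem of [18], Theorem 4.1, states that a three-phase procedure correctly returns one of three results: inconsistency, the well-founded partition, or the absence of a well-founded model. Its first two phases assume a subroutine for unfounded sets. The third checks up to $3^{|U|}$ partitions, where $U$ is the set of atoms still undecided. The resulting general bound is exponential time [18, Prop. 4.3].

We solve the same problem with smaller bounds and without unfounded sets. Our contributions are the following.

- (i) A consistent ground knowledge base lacks a well-founded model exactly when two of its stable partitions have an inconsistent *meet*. The meet takes polynomially many DL tests to compute (Section 2).
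- (ii) With polynomial-time DL tests, two parallel NP queries determine which result applies. The full result needs $\log_2k+O(1)$ SAT solver calls, or $2^k$ candidates. For other DLs these bounds hold relative to the DL tests (Section 3).
- (iii) The three bounds have matching conditional lower bounds, already for the empty ontology. Being consistent without a well-founded model is NP-complete in data complexity for polynomial-time DL tests, and $\Sigma_2^p$-complete for $\mathcal{ALC}$ (Section 4).

### 1.1 Three-valued semantics for MKNF

We use the semantics of [11, 18] under the standard name assumption [16]. An *interpretation pair* $(M,N)$ consists of sets of first-order interpretations with $\emptyset\ne N\subseteq M$. Formulas are evaluated against two pairs, $(M',N')$ for $\mathbf K$ and $(M,N)$ for $\mathbf{not}$. For a first-order sentence $\varphi$:

- $\mathbf K\varphi$ is $\mathbf t$ if $\varphi$ holds throughout $M'$, is $\mathbf f$ if $\varphi$ fails somewhere in $N'$, and is $\mathbf u$ otherwise;
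- $\mathbf{not}\,\varphi$ is $\mathbf t$ if $\varphi$ fails somewhere in $N$, is $\mathbf f$ if $\varphi$ holds throughout $M$, and is $\mathbf u$ otherwise.

Conjunction is the minimum in the order $\mathbf f<\mathbf u<\mathbf t$. An implication is $\mathbf t$ if its consequent is at least its antecedent, and $\mathbf f$ otherwise.

The pair $(M,N)$ is a *three-valued MKNF model* of a formula if the formula is $\mathbf t$ for $(M',N')=(M,N)$ and for no other pair with $M\subseteq M'$ and $N\subseteq N'$. When $M=N$, only pairs with $M'=N'$ are compared. A model $(M,N)$ is *well-founded* if every model $(M_1,N_1)$ satisfies $M_1\subseteq M$ and $N\subseteq N_1$.

### 1.2 Hybrid MKNF with classical negation

A ground hMKNF¬ knowledge base $\mathcal K=(\mathcal O,\mathcal P)$ has an ontology $\mathcal O$, with first-order translation $\pi(\mathcal O)$, and finitely many rules

$$\mathbf K\xi_0\leftarrow\mathbf K\xi_1,\dots,\mathbf K\xi_l,\ \mathbf{not}\,\xi_{l+1},\dots,\mathbf{not}\,\xi_m,$$

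where each $\xi_j$ is a ground literal, that is, an atom or its classical negation. For such a rule $r$, put $h(r)=\mathbf K\xi_0$, $b^+(r)=\{\mathbf K\xi_1,\dots,\mathbf K\xi_l\}$ and $\mathbf K(b^-(r))=\{\mathbf K\xi_{l+1},\dots,\mathbf K\xi_m\}$. The formula $\pi(\mathcal K)$ is the conjunction of $\mathbf K\pi(\mathcal O)$ and the rules read as implications. We call $\mathcal K$ *consistent* if this formula has a model.

A DL-safe knowledge base has the same models as its grounding [11, 16, 18]. For fixed non-ground rules the grounding has polynomial size, so our upper bounds also apply to data complexity.

Let $E$ be the set of all modal atoms in the heads, in the sets $b^+(r)$ and in the sets $\mathbf K(b^-(r))$. Put

$$E^-=\bigcup_{r\in\mathcal P}\mathbf K(b^-(r)),\qquad n=|E|,\qquad k=|E^-|\le n.$$

For $S\subseteq E$, let $\mathrm{Mod}(S)$ be the set of models of $\mathsf{OB}_{\mathcal O,S}=\{\pi(\mathcal O)\}\cup\{\xi\mid\mathbf K\xi\in S\}$. We call $S$ *satisfiable* if $\mathrm{Mod}(S)\ne\emptyset$. We call it *closed* if it contains every $\mathbf K\xi\in E$ with $\mathsf{OB}_{\mathcal O,S}\models\xi$.

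The true and the false atoms of $E$ in a model form a *stable partition*. The task is to compute $\mathsf{Out}(\mathcal K)$. This is $\bot$ if $\mathcal K$ is inconsistent, the partition $(T_W,F_W)$ of the well-founded model if there is one, and $\mathtt{NoWFM}$ otherwise. The *outcome* records only which of the three cases holds.

### 1.3 Complexity notions

A *DL test* asks whether $\pi(\mathcal O)$ together with a finite set of ground literals is satisfiable. We denote this problem by $\mathcal D$. Entailment of a literal takes one test. The problem $\mathcal D$ is in P for the empty ontology, for example, and in NP for $\mathcal{ALC}$ with a fixed TBox.

The class $\mathrm D_i^p$ consists of the sets $A\cap B$ with $A\in\Sigma_i^p$ and $B\in\Pi_i^p$, and $\mathrm{coD}_i^p$ of the corresponding sets $A\cup B$. We write $\mathrm D^p$ for $\mathrm D_1^p$ and PH for the polynomial hierarchy.

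A *witness oracle* answers a positive query with a certificate. By a *SAT solver* we mean a witness oracle for satisfiability. An algorithm using one must be correct whichever certificates are returned.

The Strong Exponential Time Hypothesis (SETH) [6] states that for every $\delta>0$ there is a $w$ such that satisfiability of $w$-CNFs in $v$ variables cannot be decided in deterministic time $O(2^{(1-\delta)v})$.

## 2 Structure of the Three-valued Models

### 2.1 Stable Partitions

A set $S\subseteq E$ *blocks* a rule $r$ if it meets $\mathbf K(b^-(r))$. A set $X$ *obeys* $r$ if $b^+(r)\subseteq X$ implies $h(r)\in X$.

**Definition 2.1 (Stable set).** For $S\subseteq E$, let $G(S)$ be the least closed subset of $E$ that obeys all rules not blocked by $S$. Put $H=G\circ G$. A set $T\subseteq E$ is *stable* if

$$H(T)=T,\qquad T\subseteq G(T),\qquad G(T)\text{ is satisfiable}.$$

The operator $G$ comes from [11]. In the notation of [18], $G(S)=\Gamma(E\setminus S)$. It reverses inclusion, so $H$ preserves inclusion. Both operators depend only on $S\cap E^-$, and both can be computed by iteration in polynomial time with DL tests.

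The next statement is a form of the characterizations in [13] and [18, Prop. 3.2]. We prove it directly from the semantics.

**Proposition 2.1.** *Let $\mathcal K$ be a ground hMKNF¬ knowledge base. The map $T\mapsto(\mathrm{Mod}(T),\mathrm{Mod}(G(T)))$ is a bijection from stable sets to three-valued MKNF models. The stable partition belonging to $T$ is $(T,E\setminus G(T))$. The model is well-founded if and only if $T$ is the least stable set.*

*Proof.* See Appendix B.1.

### 2.2 Meets and Conflict Pairs

The intersection of two stable sets can contain an atom that the two sets derive for different reasons, such as $\mathbf K\,\mathit{open}$ in (1). Applying $H$ repeatedly removes the atoms that have lost their support.

**Definition 2.2 (Conflict pair).** The *meet* of stable sets $T_1,T_2$ is

$$T_1\sqcap T_2=H^n(T_1\cap T_2).$$

They form a *conflict pair* if $G(T_1\sqcap T_2)$ is unsatisfiable.

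**Theorem 2.1.** *A consistent ground hMKNF¬ knowledge base has a well-founded model if and only if it has no conflict pair.*

*Proof.* See Appendix B.2.

The members of a conflict pair need not be minimal stable sets. Hence the pair can be checked in polynomial time with DL tests, without considering any other stable set. Example A.1 carries out this check for (1).

## 3 Computation of the Well-founded Partition

We give three procedures. The first finds the outcome. The other two compute all of $\mathsf{Out}(\mathcal K)$, with and without a witness oracle.

### 3.1 Two Parallel Queries

**Algorithm 1.**

1. Ask in parallel whether a stable set exists and whether a conflict pair exists.
2. If there is no stable set, report $\bot$.
3. If there is a conflict pair, report $\mathtt{NoWFM}$.
4. Otherwise report that a well-founded model exists.

### 3.2 Search with a Witness Oracle

**Algorithm 2.**

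1. Use binary search on $s\in\{0,\dots,k\}$, asking each time for a stable set $T$ with $|T\cap E^-|\le s$.
2. If no value succeeds, return $\bot$. Otherwise let $W$ be the witness for the least successful value.
3. Ask for a stable set $T$ with $W\not\subseteq T$. Return $\mathtt{NoWFM}$ if there is one, and $(W,E\setminus G(W))$ otherwise.

### 3.3 Enumeration

**Algorithm 3.**

1. For each $S\subseteq E^-$, test whether $H(S)$ is stable. Keep the intersection $W$ of the stable sets found.
2. If none is found, return $\bot$.
3. Return $(W,E\setminus G(W))$ if $W$ is stable, and $\mathtt{NoWFM}$ otherwise.

Sound propagation can be run first. Suppose it finds a partial partition contained in all stable partitions and leaves the atoms in $U$ undecided. Then only the $2^{|U\cap E^-|}$ sets $S$ agreeing with it are needed, in place of the $3^{|U|}$ candidates of [18].

### 3.4 Well-founded Model

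**Theorem 3.1.** *Let $\mathcal K$ be a ground hMKNF¬ knowledge base.*

1. *Algorithm 1 determines the outcome with two parallel $\mathrm{NP}^{\mathcal D}$ queries.*
2. *Algorithm 2 computes $\mathsf{Out}(\mathcal K)$ in polynomial time with DL tests and at most $\lceil\log_2(k+2)\rceil+1$ calls to a witness oracle for $\mathrm{NP}^{\mathcal D}$. If $\mathcal D\in\mathrm P$, a SAT solver can serve as the oracle.*
3. *Algorithm 3 computes $\mathsf{Out}(\mathcal K)$ in time $2^k|\mathcal K|^{O(1)}$ and polynomial space, given an oracle for DL tests.*

**Corollary 3.1.** *Consider ground knowledge bases with $\mathcal D\in\mathrm P$ (put $i=1$) or $\mathcal D\in\mathrm{NP}$ (put $i=2$). Deciding $\mathsf{Out}(\mathcal K)=\bot$ is in $\Pi_i^p$, and deciding $\mathsf{Out}(\mathcal K)=\mathtt{NoWFM}$ is in $\Sigma_i^p$. Existence of a well-founded model is in $\mathrm D_i^p$. So is existence of a well-founded model in which a given atom of $E$ has a given truth value.*

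*Proof.* Both statements are proved in Appendix B.3.

## 4 Lower Bounds

Each part of Theorem 3.1 has a corresponding lower bound. The first concerns data complexity, where the input consists of facts and ABox assertions.

**Theorem 4.1.** *There are a fixed set of six DL-safe rules and a fixed one-axiom $\mathcal{ALC}$ TBox for which the following hold, with $i=1$ for the empty ontology and $i=2$ for that TBox.*

1. *Deciding $\mathsf{Out}(\mathcal K)=\bot$ is $\Pi_i^p$-complete, and deciding $\mathsf{Out}(\mathcal K)=\mathtt{NoWFM}$ is $\Sigma_i^p$-complete.*
2. *Existence of a well-founded model is $\mathrm D_i^p$-complete under randomized reductions that always preserve negative instances and preserve positive instances with inverse-polynomial probability.*
3. *Unless PH collapses, existence of a well-founded model is not in $\mathrm{coD}_i^p$, and so cannot be decided in polynomial time with one $\Sigma_i^p$ query.*

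*Proof.* See Appendix B.4.

Computing the model takes more calls than deciding that it exists, even when its existence is promised.

**Theorem 4.2.** *Let $0<\varepsilon<1$. Suppose a polynomial-time algorithm with at most $(1-\varepsilon)\log_2n$ SAT solver calls computes the well-founded partition of every ground hMKNF¬ knowledge base that has an empty ontology and a well-founded model. Then $\mathrm{coNP}\subseteq\mathrm{NP}/\mathrm{poly}$, and PH collapses.*

*Proof.* See Appendix B.5.

**Theorem 4.3.** *Assume SETH and let $0<\varepsilon<1$. None of the three outcomes can be recognized in deterministic time $2^{(1-\varepsilon)n}|\mathcal K|^{O(1)}$, even for ground hMKNF¬ knowledge bases with an empty ontology.*

*Proof.* See Appendix B.6.

Since $k\le n$, the last two theorems also hold with $k$ in place of $n$.

## 5 Discussion and Related Works

Table 1 compares the results for ground knowledge bases with polynomial-time DL tests.

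| Aspect | This paper | [18] | [13] |
|---|---|---|---|
| Classical negation in rules | yes | yes | no |
| Existence of a well-founded model | in $\mathrm D^p$; not in $\mathrm{coD}^p$ unless PH collapses | exponential time | shown intractable |
| Computing the partition | $\log_2k+O(1)$ SAT solver calls | three phases | guess and check |
| Candidates with $u$ undecided atoms | at most $2^u$ | at most $3^u$ | – |

*Table 1: Comparison with the closest earlier work.*

NP-completeness of consistency for tractable DLs is already known [13, 8]. It appears in Theorem 4.1 to complete the picture. The operators of [11, 8, 14, 10] run in polynomial time for tractable DLs and reach the well-founded model on subclasses of knowledge bases. By Theorem 4.2, no polynomial-time operator reaches it whenever it exists, unless PH collapses.

For any family of sets with a polynomial-time membership test, existence of a least member can be decided with logarithmically many NP queries. This is the bound familiar from the closed world assumption [5]. Algorithm 2 is likewise an instance of the standard search for minimum solutions with a witness oracle [7]. The drop to two queries depends on Theorem 2.1. The meet used there is the meet in Tarski's lattice of fixpoints [19], and it has a counterpart for complete extensions in argumentation [4]. We are not aware of its earlier use to certify that no well-founded MKNF model exists.

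The lower bounds use several established techniques. Theorem 4.1 rests on isolation [20] and on the theorem of Chang, Kadin and Rohatgi [2] that unique satisfiability is outside $\mathrm{coD}^p$ unless PH collapses. We repeat that argument, which goes back to Kadin [9], to cover the second level. The $\mathcal{ALC}$ encoding is in the style of Schaerf [17]. Theorem 4.2 combines a new encoding with maximal answer sequences, as in Krentel [12], and with minimax and sampling, as used for instance by Drucker [3]. Programs whose stable models form a large antichain, used for Theorem 4.3, occur in [15].

## 6 Conclusion and Future Work

Two stable partitions suffice to show that a consistent ground hMKNF¬ knowledge base has no well-founded model. With polynomial-time DL tests, this places the existence problem in $\mathrm D^p$. Under the stated hypotheses, we have also determined the number of queries needed for the outcome, the leading term of the number of solver calls needed for the model, and the best exponential base.

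We have not proved $\mathrm D^p$-hardness under deterministic many-one reductions. By Lemma B.1 it would follow from the same hardness for unique satisfiability, a classical question for which there are oracles both ways [1].

## A Examples

In the appendices we omit $\mathbf K$ when listing members of subsets of $E$.

**Example A.1 (A conflict pair).** With the empty ontology, the rules (1) have the stable sets $T_1=\{\mathit{north},\mathit{open},\mathit{arr}\}$ and $T_2=\{\mathit{south},\mathit{open},\mathit{arr}\}$. The set

$$G(T_1\cap T_2)=\{\mathit{north},\mathit{south},\mathit{open},\mathit{arr}\}$$

is satisfiable, so the plain intersection reveals no conflict. However, $H(T_1\cap T_2)=\{\mathit{arr}\}$, and this set is fixed by $H$. It is therefore the meet. Since $G(\{\mathit{arr}\})$ contains both $\mathit{arr}$ and $\neg\mathit{arr}$, the two sets form a conflict pair.

**Example A.2 ([18, Example 4.2]).** Let $\pi(\mathcal O)=c$, with rules

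$$\mathbf Ka\leftarrow\mathbf{not}\,b.\qquad\mathbf Kb\leftarrow\mathbf{not}\,a.\qquad\mathbf K\neg c\leftarrow\mathbf Kd,\mathbf Ka.\qquad\mathbf Kd\leftarrow\mathbf Ka,\mathbf{not}\,d.$$

No stable set $T$ contains $d$, because $G(T)$ would then block its only rule. If $b\notin T$, it follows that $G(T)$ contains $a$, $d$ and $\neg c$, and is unsatisfiable. The only stable set is therefore $\{b\}=G(\{b\})$, and the well-founded partition is $(\{b\},\{a,d,\neg c\})$. A second partition with $d$ undefined is listed in [18]. It is not stable, since $d$ has no support once $a$ is false.

## B Proofs

### B.1 Proof of Proposition 2.1

For a set $M$ of interpretations, let $\mathrm{th}(M)$ consist of the $\mathbf K\xi\in E$ such that $\xi$ holds throughout $M$. If $X$ is closed, then $\mathrm{th}(\mathrm{Mod}(X))=X$. If $M\subseteq\mathrm{Mod}(\emptyset)$, then $\mathrm{th}(M)$ is closed and $M\subseteq\mathrm{Mod}(\mathrm{th}(M))$.

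Fix an interpretation pair $(M,N)$, and put $T=\mathrm{th}(M)$ and $P=\mathrm{th}(N)$. Then $T\subseteq P$. Call an interpretation pair $(M',N')$ *admitted* if $\pi(\mathcal K)$ is $\mathbf t$ when $\mathbf K$ is evaluated in $(M',N')$ and $\mathbf{not}$ in $(M,N)$.

In this evaluation, $\mathbf K\xi$ is $\mathbf t$ iff it lies in $\mathrm{th}(M')$, and is at least $\mathbf u$ iff it lies in $\mathrm{th}(N')$. Likewise, $\mathbf{not}\,\xi$ is $\mathbf t$ iff $\mathbf K\xi\notin P$, and is at least $\mathbf u$ iff $\mathbf K\xi\notin T$. Comparing heads with bodies at both levels shows that $(M',N')$ is admitted exactly when:

- $M'\subseteq\mathrm{Mod}(\emptyset)$;
- $\mathrm{th}(M')$ obeys the rules not blocked by $P$;
- $\mathrm{th}(N')$ obeys the rules not blocked by $T$.

Put $M^*=\mathrm{Mod}(G(P))$ and $N^*=\mathrm{Mod}(G(T))$. By the minimality in the definition of $G$, every admitted pair has $M'\subseteq M^*$ and $N'\subseteq N^*$. Also $N^*\subseteq M^*$, because $G(P)\subseteq G(T)$. If $N^*\neq\emptyset$, then $(M^*,N^*)$ is itself admitted.

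Suppose $(M,N)$ is a model. It is admitted, so $M\subseteq M^*$ and $\emptyset\ne N\subseteq N^*$. If $M=N$, then $M^*=N^*$. Maximality therefore forces $(M,N)=(M^*,N^*)$. Applying $\mathrm{th}$ gives $T=G(P)$ and $P=G(T)$. Thus $T$ is stable and is mapped to $(M,N)$.

Conversely, let $T$ be stable and put $P=G(T)$. Both sets are closed, and $(M,N)=(\mathrm{Mod}(T),\mathrm{Mod}(P))$ is an interpretation pair with $\mathrm{th}(M)=T$ and $\mathrm{th}(N)=P$. It equals $(M^*,N^*)$, so it is the greatest admitted pair, and hence a model. Its partition is $(T,E\setminus P)$, which also shows that the map is injective.

Finally, for stable $T,T'$ we have $\mathrm{Mod}(T')\subseteq\mathrm{Mod}(T)$ iff $T\subseteq T'$. In that case $G(T')\subseteq G(T)$, so $\mathrm{Mod}(G(T))\subseteq\mathrm{Mod}(G(T'))$. The last assertion follows. ∎

### B.2 Proof of Theorem 2.1

Let $T_1,T_2$ be stable. Put $Z_0=T_1\cap T_2$ and $Z_{j+1}=H(Z_j)$. By monotonicity,

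$$Z_1\subseteq H(T_1)\cap H(T_2)=Z_0.$$

The sequence therefore decreases, and within $n$ steps it reaches a fixpoint $Z=T_1\sqcap T_2$ of $H$. Moreover,

$$Z\subseteq T_1\subseteq G(T_1)\subseteq G(Z).$$

So $Z$ satisfies the first two conditions of stability. It is stable exactly when $T_1,T_2$ is not a conflict pair.

Suppose there is a least stable set $W$. Then $W\subseteq Z_0$, and $H(W)=W$ gives $W\subseteq Z_j$ for all $j$. Hence $G(Z)\subseteq G(W)$, so $G(Z)$ is satisfiable. There is thus no conflict pair.

Suppose conversely that there is no conflict pair. By consistency and finiteness, there is an inclusion-minimal stable set $W$. For any stable $T$, the meet $W\sqcap T$ is stable and contained in $W\cap T$. By minimality it equals $W$, so $W\subseteq T$. Hence $W$ is least, and Proposition 2.1 applies. ∎

### B.3 Proof of Theorem 3.1 and Corollary 3.1

(1) Stable sets and conflict pairs have polynomial size and can be verified in polynomial time with DL tests. Both queries are therefore in $\mathrm{NP}^{\mathcal D}$. Correctness follows from Proposition 2.1 and Theorem 2.1.

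(2) The search distinguishes $k+2$ possibilities, so it takes at most $\lceil\log_2(k+2)\rceil$ calls. If stable sets exist, it finds one, $W$, minimizing $|W\cap E^-|$.

Suppose a least stable set $W_0$ exists. Then $W_0\subseteq W$, and so $W_0\cap E^-=W\cap E^-$. Since $H$ depends only on these intersections, $W_0=H(W_0)=H(W)=W$. Thus a least stable set exists iff $W$ is least, which the last call decides. If $\mathcal D\in\mathrm P$, the Cook–Levin construction turns each request into a formula whose satisfying assignments contain the requested set.

(3) Every stable $T$ equals $H(T\cap E^-)$, so all stable sets are found. A nonempty family has a least member iff its intersection belongs to it. Only $S$, $W$ and the current test need to be stored.

For the corollary, $\mathrm{NP}^{\mathcal D}\subseteq\Sigma_i^p$. The outcome is $\bot$ iff there is no stable set, and $\mathtt{NoWFM}$ iff there is a conflict pair. A well-founded model exists iff there is a stable set and no conflict pair.

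When that model exists, an atom $a\in E$ is true in it iff $a\in T$ for all stable $T$. It is false iff $a\notin G(T)$ for all stable $T$. It is undefined iff $a\in G(T)\setminus T$ for some stable $T$. Each condition is in $\Pi_i^p$ or $\Sigma_i^p$, so adding it preserves membership in $\mathrm D_i^p$. ∎

### B.4 Proof of Theorem 4.1

We use two published results.

- **Isolation [20].** A randomized polynomial-time algorithm, given $v$ in unary, produces a circuit $g$ with $v$ inputs and the following property. For each nonempty $S\subseteq\{0,1\}^v$, with probability $\Omega(1/v)$ exactly one member of $S$ satisfies $g$.
- **Yap's theorem [21].** If $\Pi_i^p\subseteq\Sigma_i^p/\mathrm{poly}$ for some $i\ge1$, then PH collapses.

A *level-1 instance* is a circuit $C(x)$, and its solutions are the $x$ with $C(x)=1$. A *level-2 instance* is a circuit $C(x,y)$, and its solutions are the $x$ with $C(x,y)=1$ for all $y$. Let $\#C$ be the number of solutions. At level $i$, deciding $\#C>0$ is $\Sigma_i^p$-complete.

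**Lemma B.1.** *From a level-$i$ instance $C$ one can construct in polynomial time a knowledge base $\mathcal K_C$, of the form in Theorem 4.1, with exactly $\#C$ stable sets. These sets are pairwise incomparable.*

*Proof.* The fixed rules are

$$
\begin{array}{ll}
\mathbf KV(X)\leftarrow\mathbf K\mathit{var}(X),\mathbf{not}\,\neg V(X). & \mathbf K\neg V(X)\leftarrow\mathbf K\mathit{var}(X),\mathbf{not}\,V(X).\\
\mathbf K\mathit{good}(Y)\leftarrow\mathbf K\mathit{pos}(Y,X),\mathbf KV(X). & \mathbf K\mathit{good}(Y)\leftarrow\mathbf K\mathit{neg}(Y,X),\mathbf K\neg V(X).\\
\mathbf K\mathit{ok}\leftarrow. & \mathbf K\neg\mathit{ok}\leftarrow\mathbf K\mathit{req}(Y),\mathbf{not}\,\mathit{good}(Y).
\end{array}
$$

*Level 1.* Introduce gate variables to obtain a CNF $\chi$ with $\#C$ satisfying assignments. Add the facts $\mathit{var}(z)$ for its variables and $\mathit{req}(c)$ for its clauses. Add $\mathit{pos}(c,z)$ or $\mathit{neg}(c,z)$ for each positive or negative occurrence of $z$ in $c$. Call an assignment to the variables *successful* if it satisfies $\chi$.

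*Level 2.* Introduce gate variables for $\neg C$ to obtain a CNF $\chi(x,y')$ such that $\alpha$ solves $C$ iff $\chi(\alpha,y')$ is unsatisfiable. Call these $\alpha$ successful. By repeating literals, give every clause exactly three. Add the facts $\mathit{var}(z)$ for the variables in $x$, and $\mathit{req}(e)$ for a new constant $e$. For each clause $c$, the ABox contains $R(e,c)$. It contains $p_j(c,z)$ if the $j$-th literal of $c$ is $z$, and $q_j(c,z)$ if it is $\neg z$. The TBox is

$$\exists R.(F_1\sqcap F_2\sqcap F_3)\sqsubseteq\mathit{good},\qquad\text{where }F_j\text{ abbreviates }\exists p_j.\neg V\sqcup\exists q_j.V.$$

At either level, let $\alpha$ assign values to the variables marked by $\mathit{var}$. Let $X_\alpha$ be the least closed set that contains the facts, $\mathit{ok}$ and the $V$-literals of $\alpha$, and obeys the two rules for $\mathit{good}$.

Consider an interpretation in which $\mathit{var},\mathit{req},\mathit{pos},\mathit{neg}$ and the roles hold exactly as given, $V$ extends $\alpha$, $\mathit{ok}$ holds, and $\mathit{good}$ holds everywhere. It satisfies the ontology. The modal atoms whose literals it satisfies form a closed set obeying the two rules, so they include $X_\alpha$. Hence $X_\alpha$ is satisfiable and contains no new atoms over $\mathit{var},\mathit{req},\mathit{pos},\mathit{neg}$.

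We claim that

$$\alpha\text{ is successful}\iff\mathit{good}(c)\in X_\alpha\text{ for every fact }\mathit{req}(c).\tag{2}$$

At level 1, the rules derive $\mathit{good}(c)$ for each clause satisfied by $\alpha$. Restricting $\mathit{good}$ to these clauses in the interpretation above shows that no others are derived.

At level 2, suppose $\alpha$ is successful. In any model of the ontology and $\alpha$, the assignment defined by $V$ falsifies a clause, so the axiom yields $\mathit{good}(e)$. If instead $\chi(\alpha,\beta)$ is true, interpret $V$ by $(\alpha,\beta)$ and make $\mathit{good}$ empty. The axiom holds, and there are no $\mathit{pos}$ or $\mathit{neg}$ facts, so $\mathit{good}(e)\notin X_\alpha$. This proves (2).

Now let $S$ be any satisfiable set containing the $V$-literals of $\alpha$ and all required atoms $\mathit{good}(c)$. For each marked variable, $S$ leaves unblocked exactly the choice rule agreeing with $\alpha$. It blocks the last rule for every fact $\mathit{req}(c)$. Hence $G(S)=X_\alpha$. If $\alpha$ is successful, we may take $S=X_\alpha$, so $X_\alpha$ is stable.

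Conversely, let $T$ be stable. For each marked $z$, it contains $V(z)$ or $\neg V(z)$, since otherwise $G(T)$ contains both. This determines an assignment $\alpha$. The set $T$ also contains all required atoms $\mathit{good}(c)$, since otherwise $G(T)$ contains $\mathit{ok}$ and $\neg\mathit{ok}$. Taking $S=G(T)$ gives $T=X_\alpha$, and $\alpha$ is successful by (2).

Different assignments give satisfiable sets containing opposite literals, so these sets are incomparable. ∎

The three outcomes for $\mathcal K_C$ thus correspond to $\#C=0$, $\#C=1$ and $\#C\ge2$. Adding an unused variable to $x$ doubles $\#C$. Together with Corollary 3.1, this proves part 1.

For instances $C,C'$ of the same level, construct an instance $C\oplus C'$ with $\#C+2\#C'$ solutions. A selector bit chooses between $C$ and $C'$, and the solution variables of the other circuit are forced to zero. One further bit is free if $C'$ is chosen and is zero otherwise.

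Deciding "$\#C>0$ and $\#C'=0$" is $\mathrm D_i^p$-complete. Let $g$ be an isolating circuit on the solution variables of $C$. On negative instances, $(C\wedge g)\oplus C'$ never has exactly one solution. On positive instances it does so with inverse-polynomial probability. This proves part 2.

For part 3, fix a size bound $s$. For each $v\le s$, draw $O(s^2)$ isolating circuits. A union bound over the fewer than $2^{s+1}$ instances gives a choice with the following property.

> **(I)** With polynomial advice, each instance $C$ of size at most $s$ yields in polynomial time a list of instances $C_j=C\wedge g_j$. If $\#C=0$, all have no solution. If $\#C>0$, at least one has exactly one solution.

Suppose existence of a well-founded model is in $\mathrm{coD}_i^p$. By Lemma B.1, $\{C\mid\#C=1\}=A\cup B$ with $A\in\Sigma_i^p$ and $B\in\Pi_i^p$. Let $a(C,C')$ state that some $C_j\oplus C'$ is in $A$, and define $b(C,C')$ likewise from $B$. Given the advice, $a$ is a $\Sigma_i^p$ predicate and $b$ is a $\Pi_i^p$ predicate, because the list has polynomial length. For instances of size at most $s$,

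$$\#C>0\text{ and }\#C'=0\iff a(C,C')\text{ or }b(C,C').$$

There are two cases.

- Every $C'$ without solutions has some $C$ with $a(C,C')$. Then $\#C'=0$ iff $\exists C\,a(C,C')$.
- Some $C'_0$ without solutions has no such $C$. Then $\#C=0$ iff $b(C,C'_0)$ fails.

Both tests are in $\Sigma_i^p$. Adding the case, and $C'_0$ if needed, to the advice gives $\Pi_i^p\subseteq\Sigma_i^p/\mathrm{poly}$. So PH collapses.

Finally, a language decided with one $\Sigma_i^p$ query is in $\mathrm{coD}_i^p$. The inputs accepted after a positive answer form a $\Sigma_i^p$ set, and those accepted after a negative answer form a $\Pi_i^p$ set. ∎

### B.5 Proof of Theorem 4.2

Here and in B.6, the ontology is empty and the literals are propositional. Let $G_0(S)$ be the least set obeying the rules not blocked by $S$. If it contains no complementary literals, it is closed and equals $G(S)$. Otherwise $G(S)$ is unsatisfiable. Consequently $T$ is stable iff, for $P=G_0(T)$,

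$$G_0(P)=T\subseteq P\quad\text{and $P$ contains no complementary literals.}\tag{3}$$

In particular, the stable sets of a union of rule sets over disjoint vocabularies are the unions of one stable set from each.

**Lemma B.2.** *From a CNF $\varphi$ of size at most $s$ with at least one variable, one can construct in polynomial time a rule set with at most $8s$ modal atoms and the following property. If $\varphi$ has at most one satisfying assignment, there is a least stable set. It contains a designated atom $\mathit{fail}$ iff $\varphi$ is unsatisfiable.*

*Proof.* Add the clause $x\vee\neg x$ for every variable $x$. Let $\ell$ range over the literals on these variables and $c$ over the clauses. With new atoms $t_\ell$, $\mathit{sat}_c$, $u$ and $\mathit{fail}$, take the rules

$$
\begin{array}{lll}
\mathbf K\ell\leftarrow\mathbf{not}\,t_\ell. & \mathbf Kt_\ell\leftarrow\mathbf{not}\,\ell. & \\
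\mathbf Ku\leftarrow\mathbf{not}\,u. & \mathbf Kt_\ell\leftarrow\mathbf{not}\,u. & \\
\mathbf K\mathit{sat}_c\leftarrow\mathbf K\ell\quad(\ell\in c). & \mathbf K\mathit{fail}\leftarrow\mathbf{not}\,\mathit{sat}_c. & \mathbf Kt_\ell\leftarrow\mathbf K\mathit{fail}.
\end{array}
$$

There are at most $6s+2\le 8s$ modal atoms.

Let $T,P$ satisfy (3). The rule for $u$ forces $u\in P\setminus T$. So all $t_\ell$ lie in $P$, and $T$ contains no literal $\ell$ and no $\mathit{sat}_c$. Put $\alpha=\{\ell\mid t_\ell\notin T\}$. This is the set of literals $\ell$ in $P$, so it has no complementary pair. Further, $\mathit{sat}_c\in P$ iff $\alpha$ meets $c$.

If $\mathit{fail}\in T$, the last rule gives

$$T=T_\top:=\{\mathit{fail}\}\cup\{t_\ell\mid\ell\text{ a literal}\}.$$

Otherwise $\alpha$ meets every clause. Because of the added clauses it is then a total satisfying assignment, and

$$T=T_\alpha:=\{t_\ell\mid\ell\notin\alpha\}.$$

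Conversely, let $T$ be one of these sets, taking $\alpha=\emptyset$ for $T_\top$. Then

$$P=G_0(T)=\{u,\mathit{fail}\}\cup\{t_\ell\mid\ell\text{ a literal}\}\cup\alpha\cup\{\mathit{sat}_c\mid c\cap\alpha\ne\emptyset\}.$$

This set contains $T$ and has no complementary pair. The rules not blocked by it derive the atoms $t_\ell$ with $\ell\notin\alpha$, derive $\mathit{fail}$ exactly when $\alpha=\emptyset$, and derive nothing else. So (3) holds.

The stable sets are therefore $T_\top$ and one set $T_\alpha\subset T_\top$ for each satisfying assignment. The lemma follows. ∎

Assume an algorithm as in Theorem 4.2. Fix a large $s$. Among CNFs of size at most $s$ with at least one variable, let $\Phi_0$ be the unsatisfiable ones and $\Phi_1$ the uniquely satisfiable ones. We build an NP test with polynomial advice that accepts $\Phi_0$ and rejects $\Phi_1$.

Put

$$m=(16s)^{\lceil1/\varepsilon\rceil},\qquad q=\lfloor(1-\varepsilon)\log_2(8ms)\rfloor,\qquad L=2^q.$$

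Then $L\le8s\,m^{1-\varepsilon}\le m/2$.

For a tuple $\vec\varphi\in(\Phi_0\cup\Phi_1)^m$, take the disjoint union of the rule sets from Lemma B.2. It has a well-founded model, in which $\mathit{fail}_j$ is true iff $\varphi_j\in\Phi_0$. The algorithm finds its partition with at most $q$ calls.

*Step 1: maximal runs.* A *run* on $\vec\varphi$ is a simulation of the algorithm in which each call receives either a genuine satisfying assignment or the answer "unsatisfiable", which may be false. A run that would exceed the time bound or $q$ calls is stopped without output. Runs can be checked in polynomial time.

The *value* of a run is the sum of $2^{q-l}$ over those $l$ for which the $l$-th call received an assignment. Let $\lambda(\vec\varphi)\in\{0,\dots,L-1\}$ be the largest value of a run.

A run of largest value contains no false answer. If it did, answering truthfully from its first false answer onwards would give a larger value. Every run of largest value therefore outputs the well-founded partition.

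*Step 2: tests.* A *test* consists of a position $j$, formulas from $\Phi_0\cup\Phi_1$ for the other $m-1$ positions, and a threshold $\theta\in\{0,\dots,L-1\}$. On input $\psi$, form $\vec\varphi$ by placing $\psi$ at position $j$. The test accepts if some run of value at least $\theta$ outputs a partition in which $\mathit{fail}_j$ is true. This is an NP condition. By Step 1:

- if $\psi\in\Phi_0$ and $\lambda(\vec\varphi)\ge\theta$, the test accepts;
- if $\psi\in\Phi_1$ and the test accepts, then $\lambda(\vec\varphi)>\theta$, because the accepting run has a wrong output and so does not have the largest value.

For uniformly random $\theta$, the acceptance probability is thus at least $(\lambda(\vec\varphi)+1)/L$ when $\psi\in\Phi_0$. It is at most $\lambda(\vec\varphi)/L$ when $\psi\in\Phi_1$.

*Step 3: averaging.* Let $\mu_0,\mu_1$ be any distributions on $\Phi_0,\Phi_1$. Let $e_j$ be the expectation of $\lambda$ when the first $j$ entries are drawn from $\mu_1$ and the others from $\mu_0$, all independently.

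Choose a random test as follows. Take $j$ and $\theta$ uniformly. Fill the positions before $j$ from $\mu_1$ and those after $j$ from $\mu_0$. Its acceptance probability on $\psi\sim\mu_0$ exceeds that on $\psi\sim\mu_1$ by at least

$$\frac1{mL}\sum_{j=1}^m(e_{j-1}+1-e_j)=\frac1L\Bigl(1-\frac{e_m-e_0}{m}\Bigr)\ge\frac1{2L}\ge\frac1m.$$

*Step 4: fixing the advice.* Consider the finite zero-sum game in which one player chooses a test $\tau$ and the other a pair $(\psi_0,\psi_1)\in\Phi_0\times\Phi_1$. The first player receives $\tau(\psi_0)-\tau(\psi_1)$, where acceptance counts as 1 and rejection as 0. The expected payoff depends only on the marginals of the second player's strategy.

By Step 3 and the minimax theorem, there is a single distribution on tests whose acceptance probabilities $p(\cdot)$ satisfy $p(\psi_0)-p(\psi_1)\ge1/m$ for all pairs. Put $p_0=\min_{\psi\in\Phi_0}p(\psi)$.

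By Hoeffding's inequality and a union bound, some sample of $O(sm^2)$ tests estimates $p(\psi)$ within $1/(3m)$ for every $\psi\in\Phi_0\cup\Phi_1$. Accept $\psi$ if at least a fraction $p_0-1/(2m)$ of the sampled tests accept it. With the sample and the required number of accepting tests as advice, this is an NP condition. It holds on $\Phi_0$ and fails on $\Phi_1$.

*Step 5: removing uniqueness.* Given a level-1 instance $C$, form the list from (I). Convert its members to CNFs with the same numbers of solutions, and let $s$ bound their sizes. If $\#C=0$, all of them pass Step 4. If $\#C>0$, one is uniquely satisfiable and fails.

Circuit unsatisfiability is therefore in $\mathrm{NP}/\mathrm{poly}$, and Yap's theorem completes the proof. ∎

### B.6 Proof of Theorem 4.3

For $b\ge1$, let $d$ be least with $\binom d{\lfloor d/2\rfloor}\ge2^b$. Since $\binom d{\lfloor d/2\rfloor}\ge2^d/(d+1)$, the ratio $d/b$ tends to 1. Fix $b$ so that $(1-\varepsilon)d/b\le1-\varepsilon/2$.

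Let $\varphi$ be a $w$-CNF in $v$ variables. Divide the variables into blocks of size $b$, padding with variables forced to be false. Give each block $d$ new atoms. Represent its $2^b$ assignments by distinct subsets of these atoms of size $\lfloor d/2\rfloor$, called *codewords*. Write $A$ for the union of the codewords of a block.

Take the fact $\mathbf K\mathit{ok}$ and the following rules.

- For each codeword $Y$ and each $a\in Y$, a rule with head $\mathbf Ka$ and body $\{\mathbf{not}\,a'\mid a'\in A\setminus Y\}$.
- For each block, a rule with head $\mathbf K\neg\mathit{ok}$ and body $\{\mathbf Ka\mid a\in A\}$.
- For each clause and each falsifying assignment to the blocks that it mentions, a rule with head $\mathbf K\neg\mathit{ok}$ whose body consists of the atoms $\mathbf Ka$ for $a$ in the corresponding codewords.

For fixed $w$, the construction takes polynomial time, and $n\le(d/b)v+O(1)$. In each block,

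$$G_0(S)\cap A=\bigcup\{Y\text{ a codeword}\mid S\cap A\subseteq Y\}.\tag{4}$$

Let $T,P$ satisfy (3). If $T\cap A$ were empty, (4) would give $A\subseteq P$, and then $\neg\mathit{ok}\in P$. So $T\cap A$ is nonempty. Applying (4) to $T=G_0(P)$ gives a codeword $Y$ with

$$P\cap A\subseteq Y\subseteq T\cap A\subseteq P\cap A.$$

Thus $T=P$ consists of $\mathit{ok}$ and one codeword per block. By the clause rules, the encoded assignment satisfies $\varphi$.

Conversely, let $T$ encode a satisfying assignment in this way. The codewords of a block are pairwise incomparable, and none equals $A$. So (4) gives back the same codewords, no rule for $\neg\mathit{ok}$ fires, and $G_0(T)=T$. The stable sets therefore correspond bijectively to the satisfying assignments, and they are pairwise incomparable.

Recognizing any one outcome now decides satisfiability:

- The outcome is $\bot$ iff $\varphi$ is unsatisfiable.
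- After adding an unused variable to $\varphi$, the outcome is $\mathtt{NoWFM}$ iff $\varphi$ is satisfiable.
- For a new variable $z$, the formula $\bigwedge_{c\in\varphi}(z\vee c)\wedge\bigwedge_x(\neg z\vee\neg x)$ has exactly one more satisfying assignment than $\varphi$. Its knowledge base has a well-founded model iff $\varphi$ is unsatisfiable.

An algorithm with the stated running time would decide $w$-CNF satisfiability in time $2^{(1-\varepsilon/2)v}v^{O(1)}$ for every fixed $w$. This contradicts SETH. ∎
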